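\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,tcolorbox}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\alg}{\textsf{PAIR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}

\title{\alg: The Exact Error Neighborhood and Optimal Gradient Complexity\\ of Non-Convex Performative Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
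In performative prediction (PP), the data respond to the deployed model. For smooth non-convex losses and a population of $n$ units, Xie et al.\ showed that an SVRG-type method comes within $\delta$ of an $\cO(\epsilon^2+\epsilon^4)$ neighborhood of a stationary performatively stable (SPS) solution using $\cO(n^{1+\alpha/2}/\delta)$ gradients, for $\alpha\in(0,1)$. They left open whether recursive estimators can be adapted to PP and whether the neighborhood can be removed. We answer both questions. Let $\rho=L_1\epsilon$ be the Lipschitz constant of the loss in the data times the sensitivity of the distribution map. The smallest neighborhood that can be guaranteed is exactly $\rho^2$. For $L$-smooth losses with initial gap $\Delta_0$, our algorithm \alg\ reaches an expected squared gradient norm of $\rho^2+\delta$ using
\[
\cO\Big(n+\sqrt n\,L\Delta_0\big(\delta^{-1}+\rho\,\delta^{-3/2}\big)\Big)
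\]
gradients. It needs neither bounded variance nor Lipschitz dependence of the gradient on the data. We prove a lower bound for all randomized first-order algorithms that matches this cost up to a universal constant, including the exponent $3/2$, whenever $\rho^2(1+\log n)^2/n\le\delta\le c_0L\Delta_0$.
\end{abstract}

\section{Introduction}

A model that scores loan applicants or filters email changes the behavior of the people it evaluates, and hence the data on which it is next trained. \citet{perdomo} formalized this feedback as \emph{performative prediction} (PP). Deploying $\theta\in\R^d$ induces a distribution $\cD(\theta)$. A loss $\ell$ then defines the \emph{decoupled performative risk} and the \emph{performative risk},
\[
\cJ(\theta;\theta')=\E_{z\sim\cD(\theta')}[\ell(z;\theta)],\qquad V(\theta)=\cJ(\theta;\theta).
\]
A minimizer of $V$ is \textbf{performatively optimal} (PO). A model $\theta$ that minimizes $\cJ(\cdot;\theta)$ is \textbf{performatively stable} (PS), since retraining on its own data cannot improve it. For non-convex losses one asks for the first-order version of stability. Throughout, gradients of $\ell$ are taken in the model, gradients of $\cJ$ are taken in the first argument, and
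\[
F(\theta)=\nabla\cJ(\theta;\theta).
\]

\begin{definition}[$\delta$-SPS solution; \citealp{liwai}]
A model $\theta$ is $\delta$-stationary performatively stable ($\delta$-SPS) if $\|F(\theta)\|^2\le\delta$.
\end{definition}

\citet{liwai} showed that SGD with greedy deployment (SGD-GD) drives $\|F\|^2$ down to an error neighborhood that grows with the gradient variance. For a population of $n$ units, \citet{xie} removed this dependence with their method SPRINT-SVRG. Their bound on the number of gradient evaluations is superlinear in $n$, however, while $\sqrt n$ is the right dependence without performativity. They name two directions for further work: adapting SARAH or SPIDER to PP, and eliminating the neighborhood. We study the following question.

\begin{tcolorbox}
\textbf{(Q)}: What is the smallest error neighborhood in non-convex PP, and how many gradient evaluations does it take to come within $\delta$ of it?
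\end{tcolorbox}

Our algorithm uses \textbf{pa}ired \textbf{i}ncrements and \textbf{r}andom steps (\alg). It observes a small sample of units under two consecutive deployments and updates a recursive gradient estimate by the change in their gradients. Each step is scaled by an exponential random variable.

The analysis faces two obstacles. First, recursive estimators need a \emph{second}-moment bound on gradient increments, while Wasserstein-1 sensitivity bounds only the \emph{first} moment of the movement of the data. Second, near the smallest neighborhood the gradient does not vanish, and distribution shift can undo almost all of the descent. Losing a constant factor in either quantity would enlarge the neighborhood. We handle both obstacles with one inequality (Lemma~\ref{lem:pair}), which shows that large gradient increments force an extra decrease of $V$.

Write $\rho=L_1\epsilon$, with the constants of Sec.~\ref{sec:prelim}. Our contributions are as follows.
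\begin{itemize}
\item \textbf{The exact neighborhood.} \alg\ converges at rate $\cO(1/(\kappa T))$ to the neighborhood $(1+\kappa^2)\rho^2$, for any chosen $\kappa\in(0,1]$ (Theorem~\ref{thm:main}). It uses one assumption fewer than \citet{xie}. No level below $\rho^2$ can be guaranteed (Proposition~\ref{prop:floor}).
\item \textbf{Square-root dependence on the population.} \alg\ reaches $\rho^2+\delta$ with $\cO(n+\sqrt nL\Delta_0(\delta^{-1}+\rho\delta^{-3/2}))$ gradients. For the larger target of \citet{xie}, the factor $n^{1+\alpha/2}$ in front of $1/\delta$ becomes $\sqrt n$ (Corollary~\ref{cor:ifo}).
\item \textbf{A matching lower bound.} The cost of reaching $\rho^2+\delta$ is optimal for randomized algorithms when $\delta\ge\rho^2(1+\log n)^2/n$ (Theorem~\ref{thm:lower}). The term $\rho\delta^{-3/2}$ has no counterpart for a fixed distribution.
\end{itemize}

Sec.~\ref{sec:related} discusses earlier work and Sec.~\ref{sec:prelim} fixes the setting. Sec.~\ref{sec:alg} describes \alg, Sec.~\ref{sec:main} analyzes it, and Sec.~\ref{sec:lower} gives the lower bounds. Full proofs are in the appendices.

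\section{Related work}\label{sec:related}

Four lines of work bear on our results.

\textbf{1) Finding PS/SPS solutions.} For strongly convex losses and weak feedback, retraining and stochastic gradient methods converge to a PS solution \citep{perdomo,mendler,dx}. With stronger feedback, finding one is PPAD-hard \citep{ana}. The closest works to ours are \citet{liwai} and \citet{xie}, which give the best SPS guarantees we know of for general smooth losses. We follow them in using $V$ as a potential and in charging $\rho$ per unit of movement for distribution shift. Neither gives a lower bound.

\textbf{2) Other solution concepts.} PO solutions and stationary points of $V$ can be found under further structure on the distribution map \citep{miller,izzo,hama}. \citet{fp1,fp2} compute stable \emph{mixtures} of models for arbitrary distribution maps, through no-regret learning or, for convex losses, cutting planes. Our goal is a single model with small $\|F\|$ under a non-convex loss.

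\textbf{3) Variance reduction and random steps.} For a fixed distribution, the recursive estimator of SARAH \citep{sarah} leads to the complexity $\cO(n+\sqrt nL\Delta_0/\delta)$ of SPIDER, SpiderBoost and PAGE \citep{spider,boost,page}. We use this estimator and its standard error recursion. Exponential scaling of the step, and the identity that makes it useful, come from \citet{zc}, who introduced them for non-smooth optimization. Lemma~\ref{lem:pair} extends the interpolation inequality for one smooth function \citep{thg} to two nearby functions.

\textbf{4) Oracle lower bounds.} Chains of hidden coordinates, composed with a bounded radial map, are the standard tool for non-convex lower bounds \citep{carmon,arjevani}. For finite sums, $\Omega(\sqrt nL\Delta_0/\delta)$ was proved under average smoothness by \citet{spider} and \citet{zg}, and for individually smooth components by \citet{peng}. Like \citet{peng}, we use stages that cost $\Omega(n)$ calls each and are opened by gates of width $\sqrt n$. Our new ingredient is a performative term that turns with the chain. It makes each stage consume less of the initial gap, and this yields the exponent $3/2$.

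\section{Preliminaries}\label{sec:prelim}

We use the finite-population model of \citet{xie}. Unit $i\in[n]$ responds to a deployment $\theta\in\R^d$ with a point $z_i(\theta)$ in a subset $\mathcal Z$ of a Euclidean space, and $\cD(\theta)$ is the empirical distribution of these responses. Thus
\[
V(\theta)=\frac1n\sum_{i=1}^n\ell(z_i(\theta);\theta),\qquad F(\theta)=\frac1n\sum_{i=1}^n\nabla\ell(z_i(\theta);\theta).
\]
A call to the \emph{incremental first-order oracle} (IFO) specifies $(i,\theta',\theta)$ and returns $z=z_i(\theta')$, $\ell(z;\theta)$ and $\nabla\ell(z;\theta)$. Vector norms are Euclidean and matrix norms are operator norms.

\begin{assumption}[Smoothness and initial gap]\label{as:smooth}
For every $z$, the map $\nabla\ell(z;\cdot)$ is $L$-Lipschitz, with $L>0$. The initial model satisfies $V(\theta_0)-\inf V\le\Delta_0<\infty$.
\end{assumption}

\begin{assumption}[$\epsilon$-sensitivity]\label{as:sens}
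$W_1(\cD(\theta),\cD(\theta'))\le\epsilon\|\theta-\theta'\|$ for all $\theta,\theta'$, where $W_1$ is the Wasserstein-1 distance.
\end{assumption}

\begin{assumption}[Lipschitz loss]\label{as:lip}
$|\ell(z;\theta)-\ell(z';\theta)|\le L_1\|z-z'\|$ for all $z,z',\theta$.
\end{assumption}

\begin{assumption}[Gradient Lipschitz in the data]\label{as:cross}
$\|\nabla\ell(z;\theta)-\nabla\ell(z';\theta)\|\le L_0\|z-z'\|$ for all $z,z',\theta$.
\end{assumption}

For an accuracy $\delta>0$ we write
\[
\rho=L_1\epsilon,\qquad \mu=\max\{1,\rho/\sqrt\delta\}.
\]
The result we improve is the following, stated with the constants from its proof.

\begin{proposition}[{\citealp[Theorem 5.4 and Corollary 5.5]{xie}}]\label{prop:xie}
Let Assumptions~\ref{as:smooth}--\ref{as:cross} hold and let $\ell$ be bounded below. With a suitable constant step size $\gamma\le1/(8L)$, the iterates of SPRINT-SVRG satisfy
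\[
\frac1T\sum_{t=0}^{T-1}\E\|F(\theta_t)\|^2\le\frac{8\Delta_0}{\gamma T}+8\,(2+2L^2+L_0^2\epsilon^2)\,\rho^2 .
\]
For $\alpha\in(0,1)$ and epoch length $\Theta(n^{\alpha/2})$, the first term is $\cO(\delta)$ after $\cO((n^\alpha+n^{1+\alpha/2})\Delta_0/\delta)$ IFO calls.
\end{proposition}

Table~\ref{tab} compares the guarantees. Iterations of different methods have different costs, so we compare IFO calls.

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
\textbf{Method}&\textbf{Neighborhood}&\textbf{IFO calls for excess $\delta$}&\textbf{Needs $L_0$}\\\midrule
Full gradients \citep{liwai}&$4\rho^2$&$\cO(n+nL\Delta_0/\delta)$&no\\
SPRINT-SVRG \citep{xie}&$8(2+2L^2+L_0^2\epsilon^2)\rho^2$&$\cO(n^{1+\alpha/2}\Delta_0/\delta)$&yes\\
\alg, $\kappa=1$&$2\rho^2$&$\cO(n+\sqrt nL\Delta_0/\delta)$&no\\
\alg, $\kappa=1/(2\mu)$&$\rho^2$&$\cO(n+\mu\sqrt nL\Delta_0/\delta)$&no\\\midrule
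Lower bound, $\mu(1+\log\mu)\le\sqrt n$&$\rho^2$&$\Omega(n+\mu\sqrt nL\Delta_0/\delta)$&\\
\bottomrule
\end{tabular}
\caption{Variance-independent guarantees for $\E\|F\|^2$. The first row is Theorem~1 of \citet{liwai} with exact gradients and step size $1/L$.}\label{tab}
\end{table}

\section{The proposed \alg\ algorithm}\label{sec:alg}

SPRINT-SVRG evaluates one response at two models. The difference does not register the movement of the data, so the estimator is biased. \alg\ (Alg.~\ref{alg}) evaluates each model on a response to that same model. It lists the responses to $\theta_t$ as $z_1^t,\dots,z_n^t$, in an order that satisfies the \emph{pairing condition}
\begin{equation}\label{eq:pairing}
\frac1n\sum_{i=1}^n\|z_i^{t+1}-z_i^t\|\le\epsilon\|\theta_{t+1}-\theta_t\|.
\end{equation}
This requires no further assumption.

\begin{lemma}\label{lem:order}
Under Assumption~\ref{as:sens}, for any order of the responses to $\theta_t$, some order of the responses to $\theta_{t+1}$ satisfies \eqref{eq:pairing}. If every $z_i(\cdot)$ is continuous, then the natural order $z_i^t=z_i(\theta_t)$ satisfies \eqref{eq:pairing}.
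\end{lemma}

The proof is in App.~\ref{app:order}. With continuous responses, \alg\ observes only the units whose gradients it evaluates. The sample $I_{t+1}$ can be drawn while $\theta_t$ is still deployed, so no model is deployed twice. With discontinuous responses, the order is found by observing the whole population and solving an assignment problem. This costs $n$ observations per iteration but no gradient evaluations, and our IFO counts for \alg\ count gradient evaluations, as in \citet{xie}.

\begin{algorithm}[h]
\caption{Paired increments and random steps (\alg)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Initial model $\theta_0$, step size $\gamma$, epoch length and batch size $m$, number of iterations $T$
\STATE Deploy $\theta_0$ and set $v_0=F(\theta_0)$
\FOR{$t=0$ to $T-1$}
\STATE Draw $s_t\sim\mathrm{Exp}(1)$ and deploy $\theta_{t+1}=\theta_t-\gamma s_tv_t$
\IF{$m$ divides $t+1$}
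\STATE $v_{t+1}=F(\theta_{t+1})$
\ELSE
\STATE Draw a multiset $I_{t+1}$ of $m$ independent uniform indices from $[n]$
\STATE $v_{t+1}=v_t+\frac1m\sum_{i\in I_{t+1}}\big[\nabla\ell(z_i^{t+1};\theta_{t+1})-\nabla\ell(z_i^t;\theta_t)\big]$
\ENDIF
\ENDFOR
\RETURN $\hat\theta$ drawn uniformly from $\theta_1,\dots,\theta_T$
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis of \alg}\label{sec:main}

\paragraph{Assumptions.} All results in this section hold under Assumptions~\ref{as:smooth}--\ref{as:lip}. Assumption~\ref{as:cross} is not used.

\paragraph{Overview of the proof.} Pairing removes the bias, but the usual SARAH analysis still does not give the result. Under \eqref{eq:pairing}, a single unit may move by $n\epsilon\|\theta_{t+1}-\theta_t\|$. Even with Assumption~\ref{as:cross}, the resulting mean-square smoothness constant is $L+\sqrt nL_0\epsilon$, which cancels the $\sqrt n$ saving. We proceed in three steps: (i) bound the squared increments by the decrease of $V$; (ii) derive a one-step inequality that keeps the coefficient of $\rho^2$ close to one; (iii) sum over the iterations.

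\textbf{Step 1: Bound the gradient increments.}

\begin{lemma}\label{lem:pair}
Let $h=\theta'-\theta$. Let $(z_i)$ and $(z_i')$ list the responses to $\theta$ and $\theta'$ so that $\frac1n\sum_i\|z_i'-z_i\|\le\epsilon\|h\|$, and put $Q=\frac1n\sum_i\|\nabla\ell(z_i';\theta')-\nabla\ell(z_i;\theta)\|^2$. Then
\begin{equation}\label{eq:key}
V(\theta')-V(\theta)\le\tfrac12\langle F(\theta)+F(\theta'),h\rangle+\rho\|h\|+\frac L4\|h\|^2-\frac Q{4L}.
\end{equation}
Moreover, $\|F(\theta')-F(\theta)\|^2\le Q\le L^2\|h\|^2+4L\rho\|h\|$.
\end{lemma}

The idea is that two $L$-smooth functions at uniform distance $c$ have gradients at \emph{squared} distance $\cO(Lc)$. A first moment of the data movement therefore controls a second moment of the gradient increments. The proof is in App.~\ref{app:pair}.

\textbf{Step 2: Derive a one-step inequality.} Write $V_t=V(\theta_t)$, $F_t=F(\theta_t)$ and $e_t=v_t-F_t$, and let $Q_t$ be the quantity $Q$ for the step from $\theta_t$ to $\theta_{t+1}$. Let $\mathcal F_t$ be the history up to the computation of $v_t$, which is independent of $(s_t,I_{t+1})$. Put $\E_t=\E[\,\cdot\mid\mathcal F_t]$.

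\begin{lemma}\label{lem:step}
If $\gamma=\kappa/(32L)$ with $\kappa\in(0,1]$, then
\[
\E_t\|F_{t+1}\|^2\le(1+\kappa^2)\rho^2+\Big(\frac2\gamma+32L\Big)(V_t-\E_tV_{t+1})+4\big(\|e_t\|^2-\E_tQ_t\big).
\]
\end{lemma}

The random step removes the curvature term of the descent lemma. The remaining errors are absorbed by the negative term in \eqref{eq:key} and by a term $-(\|v_t\|-\rho)^2$. This leaves an excess of $\kappa^2\rho^2$ instead of $\kappa\rho^2$. The proof is in App.~\ref{app:step}.

\textbf{Step 3: Establish convergence.} The batch size equals the epoch length, so the last term of Lemma~\ref{lem:step} has a non-positive expected sum. This gives our main result, proved in App.~\ref{app:main}.

\begin{theorem}[Convergence to the exact neighborhood]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:lip} hold. For all $m,T\ge1$ and $\kappa\in(0,1]$, \alg\ with $\gamma=\kappa/(32L)$ satisfies
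\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla\cJ(\theta_t;\theta_t)\|^2\le\frac{96L\Delta_0}{\kappa T}+(1+\kappa^2)L_1^2\epsilon^2 .
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} improves on Proposition~\ref{prop:xie} in three ways: (i) the neighborhood has no $\epsilon^4$ term, and its coefficient can be made arbitrarily close to one; (ii) the step size does not shrink with the epoch length; (iii) Assumption~\ref{as:cross} is dropped. Optimizing $\kappa$ in \eqref{eq:main} gives
\[
\E\|F(\hat\theta)\|^2\le\rho^2+\cO\Big(\frac{L\Delta_0}T+\Big(\frac{\rho L\Delta_0}T\Big)^{2/3}\Big).
\]

\paragraph{IFO complexity.} The next corollary, proved in App.~\ref{app:ifo}, counts gradient evaluations. Its last part replaces the guarantee in expectation by a certified solution.

\begin{corollary}[IFO complexity of \alg]\label{cor:ifo}
Let $m=\lceil\sqrt n\rceil$ and $\delta>0$.
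\begin{enumerate}
\item[(a)] With $\kappa=1$, \alg\ attains $\E\|F(\hat\theta)\|^2\le2\rho^2+\delta$ in $\cO(n+\sqrt nL\Delta_0/\delta)$ IFO calls.
\item[(b)] With $\kappa=1/(2\mu)$, it attains $\E\|F(\hat\theta)\|^2\le\rho^2+\delta$ in $\cO(n+\mu\sqrt nL\Delta_0/\delta)$ IFO calls.
\item[(c)] Run \alg\ with $\kappa=1/(2\mu)$ and no iteration limit. After each iteration, independently with probability $1/m$, compute $F$ at the new iterate and stop if its squared norm is at most $\rho^2+\delta$. This returns a $(\rho^2+\delta)$-SPS solution almost surely, using $\cO(n\mu^2+\mu\sqrt nL\Delta_0/\delta)$ IFO calls in expectation.
\end{enumerate}
\end{corollary}

\paragraph{Extension to infinite populations.} Suppose that units are drawn from an arbitrary distribution and that a sampled unit can be observed under two consecutive deployments. Assume that $V$ is finite, that $\E_i\|z_i(\theta)-z_i(\theta')\|\le\epsilon\|\theta-\theta'\|$, and that $\nabla\ell(z_i(\theta);\theta)$ has variance at most $\sigma_0^2$. Replace each full gradient by an average over $b$ fresh units. This adds $4\sigma_0^2/b$ to \eqref{eq:main}; see App.~\ref{app:main}. With $b=\lceil1+\sigma_0^2/\delta\rceil$ and $m=\lceil\sqrt b\rceil$, the level $\rho^2+5\delta$ is reached in $\cO(b+\mu\sqrt bL\Delta_0/\delta)$ calls.

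\section{Optimality of \alg}\label{sec:lower}

\paragraph{The neighborhood.} Below the level $\rho^2$, an SPS solution need not exist.

\begin{proposition}\label{prop:floor}
For all $n\ge1$ and $L,L_0,L_1,\epsilon>0$, some instance with a bounded loss satisfies Assumptions~\ref{as:smooth}--\ref{as:cross}, has $V\equiv0$, and has $\|F(\theta)\|^2=\rho^2$ for every $\theta$.
\end{proposition}
\begin{proof}
Take $d=1$, $z_i(\theta)=\epsilon\theta$ and $\ell(z;\theta)=\rho\lambda\sin((\theta-z/\epsilon)/\lambda)$. The loss is $L_1$-Lipschitz in $z$. Its gradient is $(\rho/\lambda)$-Lipschitz in $\theta$ and $(L_1/\lambda)$-Lipschitz in $z$, so the assumptions hold for large $\lambda$. Finally, $V\equiv0$ and $F\equiv\rho$.
\end{proof}

\paragraph{The IFO complexity.} We allow any randomized algorithm that accesses the loss through the IFO. It may choose units and query points adaptively, it may know the response maps, and it may output a point it never queried.

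\begin{theorem}[Lower bound]\label{thm:lower}
There are universal constants $c_0,c_1>0$ with the following property. Let $n\ge2$ and $L,L_1,\epsilon,\Delta_0>0$, and let $0<\delta\le c_0L\Delta_0$. There is a dimension $d$ such that, for every algorithm making at most
\begin{equation}\label{eq:lower}
c_1\Big(n+\frac{L\Delta_0}\delta\min\Big\{\mu\sqrt n,\ \frac n{1+\log\mu}\Big\}\Big)
\end{equation}
IFO calls, there is an instance on which its output $\hat\theta$ satisfies
\[
\E\|F(\hat\theta)\|^2>\rho^2+\delta\qquad\text{and}\qquad\Pr\big(\|F(\hat\theta)\|^2\ge\rho^2+2\delta\big)\ge3/4.
\]
The instance has affine response maps and a loss bounded below. It satisfies Assumptions~\ref{as:smooth}--\ref{as:cross} with $\theta_0=0$ and $L_0=L/\epsilon$.
\end{theorem}

If $\mu(1+\log\mu)\le\sqrt n$, then \eqref{eq:lower} matches Corollary~\ref{cor:ifo}(b), and the minimax IFO complexity is
\[
\Theta\Big(n+\sqrt n\,L\Delta_0\Big(\frac1\delta+\frac{L_1\epsilon}{\delta^{3/2}}\Big)\Big).
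\]
This condition holds whenever $\delta\ge\rho^2$ or $\delta\ge\rho^2(1+\log n)^2/n$.

The proof is in App.~\ref{app:lower}. To see the idea, choose units in which $L$ and $\delta$ are of order one. We realize $F=\nabla V+C$, where $C$ is a Lipschitz vector field of constant norm $\rho$. Each stage of a chain costs $n/2$ calls and is followed by a passage of length about $\sqrt n$. Without performativity, $V$ needs slope one along the passage to keep the gradient large. We turn $C$ so that it aligns with $\nabla V$ there. Since $\|F\|^2=\rho^2+2\langle C,\nabla V\rangle+\|\nabla V\|^2$, a slope of $1/\mu$ then suffices, and $\mu$ times as many stages fit into the same gap. Each turn consumes about $\log\mu$ of the gap.

\section{Conclusion and future work}

We identified $L_1^2\epsilon^2$ as the exact error neighborhood of non-convex PP, and gave an algorithm that approaches it with an optimal number of gradient evaluations over a wide range of accuracies. The results are theoretical, and we report no experiments. Three questions remain. Our bounds do not match in the window $\mu(1+\log\mu)\gg\sqrt n$. The hard instance has $L_0\epsilon=L$, so a much smaller $L_0$ may allow a faster approach to the neighborhood. Finally, for discontinuous responses, we do not know whether the number of observations can be made as small as the number of gradient evaluations.

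\appendix

\section{Proof of Lemma~\ref{lem:order}}\label{app:order}

A coupling of two empirical distributions on $n$ points is given by a doubly stochastic matrix divided by $n$. By Birkhoff's theorem, some permutation attains $W_1$. This proves the first claim.

Now let the responses be continuous, and put $\mathsf d(\theta,\theta')=\frac1n\sum_i\|z_i(\theta)-z_i(\theta')\|$. This is a continuous pseudometric. Fix $\theta$. The support of $\cD(\theta)$ is finite, so for all $\theta'$ close enough to $\theta$ and all $i$, the point $z_i(\theta)$ is a nearest point of that support to $z_i(\theta')$. No coupling then costs less than the identity. Hence
\begin{equation}\label{eq:local}
\mathsf d(\theta,\theta')=W_1(\cD(\theta),\cD(\theta'))\le\epsilon\|\theta-\theta'\|\quad\text{for all $\theta'$ near $\theta$}.
\end{equation}
For any $h$, the set $\{u\in[0,1]:\mathsf d(\theta,\theta+uh)\le\epsilon u\|h\|\}$ is closed and contains $0$. If its maximum $u^*$ were less than $1$, then \eqref{eq:local} at $\theta+u^*h$ and the triangle inequality would give a larger element. So $u^*=1$. \qed

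\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

Fix $i$, and write $g=\nabla\ell(z_i;\theta)$ and $g'=\nabla\ell(z_i';\theta')$. For $u\in\R^d$ let $w=\frac12(\theta+\theta')+u$. Smoothness gives
\begin{align*}
\ell(z_i';w)&\ge\ell(z_i';\theta')+\langle g',u-h/2\rangle-\tfrac L2\|u-h/2\|^2,\\
\ell(z_i;w)&\le\ell(z_i;\theta)+\langle g,u+h/2\rangle+\tfrac L2\|u+h/2\|^2.
\end{align*}
Assumption~\ref{as:lip} gives $\ell(z_i';w)\le\ell(z_i;w)+L_1\|z_i'-z_i\|$. Combining the three inequalities,
\[
\ell(z_i';\theta')-\ell(z_i;\theta)\le\tfrac12\langle g+g',h\rangle+L_1\|z_i'-z_i\|+\tfrac L4\|h\|^2+L\|u\|^2-\langle g'-g,u\rangle.
\]
For $u=(g'-g)/(2L)$, the last two terms sum to $-\|g'-g\|^2/(4L)$. Averaging over $i$ proves \eqref{eq:key}.

Add \eqref{eq:key} to the same inequality with $\theta$ and $\theta'$ exchanged. This gives $Q\le L^2\|h\|^2+4L\rho\|h\|$. The bound $\|F(\theta')-F(\theta)\|^2\le Q$ is Jensen's inequality. \qed

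\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

By Lemmas~\ref{lem:order} and~\ref{lem:pair}, $F$ is continuous with at most linear growth, $V$ has at most quadratic growth, and $\sqrt{Q_t}\le L\gamma s_t\|v_t\|+2\rho$. By induction, $\theta_t$ and $v_t$ have finite second moments, so all expectations below are finite. Put
\[
a=L\gamma=\kappa/32,\qquad D_t=\big|\|v_t\|-\rho\big|.
\]

\textbf{The random step.} Apply \eqref{eq:key} to each piece of a partition of the segment from $\theta$ to $\theta+sh$, and drop the terms in $Q$. Summing and letting the mesh tend to zero gives
\[
V(\theta+sh)-V(\theta)\le\int_0^s\langle F(\theta+uh),h\rangle\,du+\rho s\|h\|.
\]
For $s\sim\mathrm{Exp}(1)$, Fubini's theorem shows that the integral has expectation
\[
\int_0^\infty e^{-u}\langle F(\theta+uh),h\rangle\,du=\E\langle F(\theta+sh),h\rangle.
\]
Taking $\theta=\theta_t$ and $h=-\gamma v_t$, we obtain
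\[
\frac2\gamma(\E_tV_{t+1}-V_t)\le-2\E_t\langle F_{t+1},v_t\rangle+2\rho\|v_t\|=\E_t\|F_{t+1}-v_t\|^2-\E_t\|F_{t+1}\|^2+\rho^2-D_t^2.
\]
Since $\|F_{t+1}-v_t\|^2\le2\|e_t\|^2+2Q_t$, it follows that
\begin{equation}\label{eq:A}
\E_t\|F_{t+1}\|^2\le\rho^2-D_t^2+\frac2\gamma(V_t-\E_tV_{t+1})+2\|e_t\|^2+2\E_tQ_t.
\end{equation}

\textbf{The increments.} Apply \eqref{eq:key} with $h=-\gamma s_tv_t$, multiply by $4L$, and use $\|F_{t+1}-F_t\|\le\sqrt{Q_t}$:
\[
Q_t\le4L(V_t-V_{t+1})+4as_t\big(\rho\|v_t\|-\langle F_t,v_t\rangle\big)+2as_t\|v_t\|\sqrt{Q_t}+a^2s_t^2\|v_t\|^2.
\]
We use the three bounds
\begin{gather*}
\rho\|v_t\|-\langle F_t,v_t\rangle=\|v_t\|(\rho-\|v_t\|)+\langle e_t,v_t\rangle\le\rho D_t+\|e_t\|\|v_t\|,\\
2as_t\|v_t\|\sqrt{Q_t}\le\tfrac14Q_t+4a^2s_t^2\|v_t\|^2,\qquad4a\|e_t\|\|v_t\|\le\tfrac14\|e_t\|^2+16a^2\|v_t\|^2.
\end{gather*}
With $\E s_t=1$ and $\E s_t^2=2$, they give
\[
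\tfrac34\E_tQ_t-\tfrac14\|e_t\|^2\le4L(V_t-\E_tV_{t+1})+4a\rho D_t+26a^2\|v_t\|^2.
\]
Multiply by $8$. We have $32a\rho D_t\le\frac12D_t^2+512a^2\rho^2$ and $208a^2\|v_t\|^2\le416a^2(\rho^2+D_t^2)$. Since $416a^2\le\frac12$ and $928a^2\le\kappa^2$,
\begin{equation}\label{eq:B}
6\E_tQ_t-2\|e_t\|^2\le32L(V_t-\E_tV_{t+1})+D_t^2+\kappa^2\rho^2.
\end{equation}
Adding \eqref{eq:A} and \eqref{eq:B} proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove a stopped version, which is also needed for Corollary~\ref{cor:ifo}(c). Let $\tau\le T$ be a stopping time for $(\mathcal F_t)$. The filtration may include the independent coins used in that corollary.

Suppose that $m$ does not divide $t+1$. Given $\mathcal F_t$ and $s_t$, the vector $v_{t+1}-v_t$ is an average of $m$ independent vectors with mean $F_{t+1}-F_t$ and second moment $Q_t$. Hence $\E_t\|e_{t+1}\|^2\le\|e_t\|^2+\E_tQ_t/m$. As $\{t+1<\tau\}\subseteq\{t<\tau\}\in\mathcal F_t$,
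\[
\E\big[\mathbf 1_{t+1<\tau}\|e_{t+1}\|^2\big]\le\E\big[\mathbf 1_{t<\tau}\|e_t\|^2\big]+\tfrac1m\E[\mathbf 1_{t<\tau}Q_t].
\]
The error is zero at the start of each epoch. When we unroll the recursion and sum over $t$, each $Q_t$ is counted at most $m$ times. Therefore
\begin{equation}\label{eq:err}
\E\sum_{t<\tau}\|e_t\|^2\le\E\sum_{t<\tau}Q_t.
\end{equation}
Multiply Lemma~\ref{lem:step} by $\mathbf 1_{t<\tau}$, take expectations and sum. Using \eqref{eq:err}, $V_0-V_\tau\le\Delta_0$ and $2/\gamma+32L\le96L/\kappa$, we get
\begin{equation}\label{eq:stopped}
\E\sum_{t=1}^\tau\|F_t\|^2\le(1+\kappa^2)\rho^2\,\E\tau+\frac{96L\Delta_0}\kappa.
\end{equation}
The choice $\tau=T$ proves the theorem. \qed

For infinite populations, averages over $i$ become expectations in Lemma~\ref{lem:pair}, and Lemma~\ref{lem:step} is unchanged. Each epoch now starts with mean-square error at most $\sigma_0^2/b$. For $\tau=T$, this adds $T\sigma_0^2/b$ to the right side of \eqref{eq:err}, and hence $4\sigma_0^2/b$ to \eqref{eq:main}.

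\section{Proof of Corollary~\ref{cor:ifo}}\label{app:ifo}

The first $T$ iterations use at most $n+nT/m+2mT\le n+5\sqrt nT$ gradients. For (a), take $T=1+\lfloor96L\Delta_0/\delta\rfloor$. For (b), we have $\kappa^2\rho^2\le\delta/4$, and $T=1+\lfloor256\mu L\Delta_0/\delta\rfloor$ makes the first term of \eqref{eq:main} at most $3\delta/4$.

For (c), let $\tau$ be the minimum of the stopping iteration and an arbitrary $T$. Call $t\ge1$ \emph{good} if $\|F_t\|^2\le\rho^2+\delta$. Each good iterate that is reached stops the run with conditional probability $1/m$, and the run stops at most once. So the expected number of good $t\le\tau$ is at most $m$, and the left side of \eqref{eq:stopped} is at least $(\rho^2+\delta)(\E\tau-m)$. It follows that
\[
\tfrac34\delta\,\E\tau\le192\mu L\Delta_0+m(\rho^2+\delta),\qquad\text{so}\qquad\E\tau\le256\mu L\Delta_0/\delta+3m\mu^2.
\]
Let $T\to\infty$. The checks cost $n/m\le\sqrt n$ gradients per iteration in expectation, and the claim follows. \qed

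\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first build a normalized instance with an integer parameter $K\ge1$ and a parameter $r>0$, which plays the role of $\rho$. Put
\[
\nu=\max\{1,r\},\qquad\Lambda=18+\log\nu+4\sqrt n/\nu.
\]
In this appendix, $\cO(\cdot)$ hides only universal constants.

\subsection*{Step 1: The chain}

Fix three smooth functions on $\R$:
\begin{itemize}
\item $\Gamma$ is non-decreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
\item $\phi$ satisfies $0\le\phi'\le1$, $\phi(u)=u$ on $[-3,3]$, and $\phi'=0$ outside $(-4,4)$. Put $\Phi=\phi+4\in[0,8]$.
\item $H$ satisfies $-1\le H'\le0$, $H=0$ on $[-1,\infty)$, and $H'=-1$ on $(-\infty,-2]$.
\end{itemize}
Then $H\ge0$, and
\begin{equation}\label{eq:push}
\Phi'(u)-H'(u)\ge1\quad\text{for all }u\le3.
\end{equation}
Define $W=0$ on $(-\infty,1]$ and, for $u>1$,
\[
W'(u)=\Gamma(u-1)\,\Gamma(2\sqrt n+\nu+1-u)\Big(\frac1u+\frac1\nu\Big).
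\]
Then $W''=\cO(1)$, and $W'(u)=1/u+1/\nu$ on $[2,2\sqrt n+\nu]$. Also
\[
0\le W\le\log(2\sqrt n+\nu+1)+(2\sqrt n+\nu)/\nu\le\log\nu+2+4\sqrt n/\nu=\Lambda-16.
\]

A point $y\in\R^{\cA}$ has coordinates $x_{jl}$ for $j\in[K]$, $l\in[n]$, and $p_j$ for $j\in[K-1]$. Define
\[
a_1=1,\quad a_{j+1}=\Gamma\Big(\frac{p_j}{\sqrt n}-1\Big),\quad q_j=\frac1n\sum_{l=1}^n\Gamma(\sqrt nx_{jl}-1),\quad b_j=\Gamma(4q_j-2).
\]
The gate $a_j$ opens stage $j$, the fraction $q_j$ measures progress in that stage, and $b_j$ opens the passage along $p_j$. The mean function and its components are
\begin{align*}
f(y)&=\sum_{j=1}^K\frac1n\sum_{l=1}^n\big[H(\sqrt nx_{jl})-a_j\Phi(\sqrt nx_{jl})\big]+\sum_{j=1}^{K-1}\big[H(p_j)-b_j\Phi(p_j)-W(p_j)\big],\\
f_i(y)&=f(y)+\sum_{j=1}^Ka_jN_{ji},\qquad N_{ji}=\sum_{l=1}^n\phi(x_{jl}/\sqrt n)-n\,\phi(x_{ji}/\sqrt n).
\end{align*}
Since $\sum_iN_{ji}=0$, we have $f=\frac1n\sum_if_i$.

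Let $\chi(y)\in\R^{\cA}$ have entry $0$ at each $x$-coordinate and entry
\[
\chi_j=\min\{\nu,\ (p_j-2)_+,\ (2\sqrt n+\nu-p_j)_+\}
\]
at $p_j$. Define two fields with values in $\R\times\R^{\cA}$:
\[
C(y)=\frac{r\,(\nu,-\chi(y))}{\sqrt{\nu^2+\|\chi(y)\|^2}},\qquad G(y)=C(y)+(0,\nabla f(y)).
\]
Then $\|C\|=r$. The map $\chi$ is $1$-Lipschitz, and $C$ is $r/\nu\le1$ times the projection of $(\nu,-\chi)$ onto the ball of radius $\nu$. So $C$ is $1$-Lipschitz.

\begin{lemma}\label{lem:chain}
The chain has the following properties.
\begin{enumerate}
\item[(i)] $\|\nabla^2f_i\|=\cO(1)$, and both $\nabla f_i$ and $f_i-f$ are bounded.
\item[(ii)] $f(0)-\inf f\le8+(K-1)\Lambda$.
\item[(iii)] There is $R<\infty$ such that $\langle G(y),(0,y)\rangle\ge-R$ for all $y$.
\item[(iv)] If $q_K(y)<3/4$, then $\|G(y)\|^2\ge r^2+1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\psi'$ and $\psi''$ are $\cO(1)$, then $\frac1n\sum_l\psi(\sqrt nx_{jl})$ has gradient and Hessian of norm $\cO(1)$. Hence $a_j$, $b_j$, $\Phi(p_j)$ and $\frac1n\sum_l\Phi(\sqrt nx_{jl})$ are all $\cO(1)$, together with their gradients and Hessians. The terms of $f$ with index $j$ therefore have total gradient and Hessian $\cO(1)$. Next,
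\[
|N_{ji}|\le8n,\quad\|\nabla N_{ji}\|\le1+\sqrt n,\quad\|\nabla^2N_{ji}\|=\cO(1),\quad\|\nabla a_j\|=\cO(n^{-1/2}),\quad\|\nabla^2a_j\|=\cO(n^{-1}).
\]
So $a_jN_{ji}$ is bounded, has bounded gradient, and has Hessian $\cO(1)$. The terms with index $j$ involve only $p_{j-1}$, $(x_{jl})_l$ and $p_j$. Each coordinate thus appears for at most two values of $j$, and the full Hessian is $\cO(1)$.

(ii) We have $f(0)\le0$ and $f\ge-8K-(K-1)(8+\sup W)\ge-8-(K-1)\Lambda$.

(iii) The functions $a_j$, $b_j$ and $\Phi$ are non-negative and non-decreasing. Hence \emph{every term of $f$ is non-increasing in every coordinate}. Each $\cA$-entry of $G$ is therefore non-positive. It is also bounded, and it vanishes when the corresponding coordinate of $y$ exceeds $2\sqrt n+\nu+4$. Its product with that coordinate is thus bounded below.

(iv) Put $\Sigma=\sum_j\chi_jW'(p_j)$. Since $W'(p_j)\ge1/\nu$ whenever $\chi_j>0$, we have $\|\chi\|\le\nu\Sigma$. Monotonicity of the terms gives $\partial f/\partial p_j\le-W'(p_j)$. Hence
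\begin{equation}\label{eq:excess}
\|G\|^2-r^2=\|\nabla f\|^2+2\langle C,(0,\nabla f)\rangle\ge\|\nabla f\|^2+\frac{2r}\nu\cdot\frac\Sigma{\sqrt{1+\Sigma^2}}.
\end{equation}
Suppose that $\|G\|^2<r^2+1/4$. We show by induction that $a_j=1$ and $q_j\ge3/4$ for all $j$. We know that $a_1=1$. Assume that $a_j=1$.

If $q_j<3/4$, then more than $n/4$ indices $l$ have $\sqrt nx_{jl}<2$. For each of them, \eqref{eq:push} and monotonicity give $\partial f/\partial x_{jl}\le-1/\sqrt n$. Then $\|\nabla f\|^2\ge1/4$, contradicting \eqref{eq:excess}. So $q_j\ge3/4$ and $b_j=1$.

Now let $j<K$. If $p_j\le3$, then \eqref{eq:push} gives $\partial f/\partial p_j\le-1$, again a contradiction. Suppose that $3<p_j\le2\sqrt n$. If $r<1$, then $\nu=1$ and $\|\nabla f\|\ge W'(p_j)\ge1$. If $r\ge1$, then $r=\nu$ and
\[
\Sigma\ge\min\{\nu,p_j-2\}\,(1/p_j+1/\nu)\ge1/3,
\]
so the last term of \eqref{eq:excess} is at least $2/\sqrt{10}$. Both cases are contradictions. Thus $p_j>2\sqrt n$ and $a_{j+1}=1$.
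\end{proof}

For $j\in[K]$ and $I\subseteq[n]$, let $\cK(j,I)\subseteq\cA$ consist of all coordinates $x_{kl}$ and $p_k$ with $k<j$, together with $x_{jl}$ for $l\in I$. Call a coordinate of $y$ \emph{quiet} if its absolute value is less than $1/\sqrt n$.

\begin{lemma}\label{lem:quiet}
Let $|I|\le n/2$ and $i\in I$. Suppose that every coordinate of $y$ outside $\cK(j,I)$ is quiet. Then $q_K(y)\le1/2$, and $f_i(y)$ and $C(y)$ are unchanged when those coordinates are set to zero.
\end{lemma}

\begin{proof}
For $k\ge j$ we have $q_k\le1/2$, so $b_k=0$. For $j\le k<K$, the coordinate $p_k$ is quiet, so $H(p_k)=W(p_k)=\chi_k=a_{k+1}=0$. Also $H(\sqrt nx_{kl})=0$ for every quiet $x_{kl}$. The only remaining terms that involve a coordinate outside $\cK(j,I)$ are those in $x_{jl}$ with $l\notin I$. Since $l\ne i$, they sum to
\[
a_j\Big[\phi(x_{jl}/\sqrt n)-\frac1n\Phi(\sqrt nx_{jl})\Big]=-\frac{4a_j}n,
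\]
which does not depend on $x_{jl}$.
\end{proof}

\subsection*{Step 2: The performative instance}

Let $\theta=(\xi,X)\in\R\times(\R^M)^{\cA}$, so that $d=1+M|\cA|$. Let $U$ be a matrix with one column for each element of $\cA$. Each column is a standard basis vector of the corresponding block $\R^M$, chosen uniformly and independently. The columns are orthonormal, so $\bar U=\operatorname{diag}(1,U)$ is an isometry. For a radius $B$ to be chosen, define
\[
\pi(X)=B\,\phi\Big(\frac{\|X\|}B\Big)\frac X{\|X\|},\quad y(\theta)=U^\top\pi(X),\quad P(X)=\tfrac12(\|X\|-B)_+^2,\quad\omega(w)=\frac{rw}{r+\|w\|},
\]
with $\pi(0)=0$. The normalized loss of unit $i$ at the model $\theta$, under the deployment $\theta'$, is
\[
\bar\ell_i(\theta';\theta)=f_i(y(\theta))+P(X)+\big\langle\bar UC(y(\theta')),\,\omega(\theta-\theta')\big\rangle.
\]
Let $\bar V(\theta)$ and $\bar F(\theta)$ be the averages over $i$ of $\bar\ell_i$ and $\nabla_\theta\bar\ell_i$ at $\theta'=\theta$.

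\begin{lemma}\label{lem:inst}
There are a universal constant $A\ge5$ and a radius $B=B(n,K,r)$ such that the following hold for all $M$ and $U$.
\begin{enumerate}
\item[(i)] $\bar\ell_i$ is bounded below and $r$-Lipschitz in $\theta'$. Its gradient $\nabla_\theta\bar\ell_i$ is $A$-Lipschitz in $\theta$ and in $\theta'$.
\item[(ii)] The difference $\bar\ell_i(\theta';\theta)-\bar\ell_l(\theta'';\theta)$ and its gradient in $\theta$ are bounded in terms of $n,K,r$ only.
\item[(iii)] $\bar V(0)-\inf\bar V\le8+(K-1)\Lambda$.
\item[(iv)] If $q_K(y(\theta))<3/4$, then $\|\bar F(\theta)\|^2\ge r^2+1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\pi$ is the identity on $\|X\|\le3B$, and $\|\pi\|\le4B$. With $u=\|X\|/B$, its Jacobian has the radial eigenvalue $\phi'(u)$ and the tangential eigenvalue $\phi(u)/u$. So $\pi$ is $1$-Lipschitz, and its Jacobian is $\cO(1/B)$-Lipschitz.

With $u=\|w\|/r$ and $\hat w=w/\|w\|$, the Jacobian of $\omega$ is
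\[
D\omega(w)=\frac1{1+u}\,\mathrm{Id}-\frac u{(1+u)^2}\,\hat w\hat w^\top,\qquad D\omega(0)=\mathrm{Id}.
\]
It is continuous and has norm at most $1/(1+u)$. Both scalar coefficients are $1$-Lipschitz in $u$, and the derivative of $\hat w\hat w^\top$ has norm at most $2/(ru)$. Hence $D\omega$ is $(4/r)$-Lipschitz.

(i) The field $\theta'\mapsto\bar UC(y(\theta'))$ is $1$-Lipschitz and has norm $r$. The local Lipschitz constant of $\bar\ell_i$ in $\theta'$ is therefore at most
\[
\|\omega(w)\|+r\|D\omega(w)\|\le\frac{ru}{1+u}+\frac r{1+u}=r,\qquad w=\theta-\theta'.
\]
The $\theta$-gradient of the last term of $\bar\ell_i$ is $D\omega(w)\bar UC(y(\theta'))$. It is $4$-Lipschitz in $\theta$ and $5$-Lipschitz in $\theta'$. The gradient of $P$ is $1$-Lipschitz. The gradient of $f_i\circ y$ has Lipschitz constant $\cO(1+\sup\|\nabla f_i\|/B)$, which is $\cO(1)$ for large $B$. Finally, $\bar\ell_i$ is bounded below because $y$ and $\omega$ are bounded and $P\ge0$.

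(ii) The term $P$ cancels. The last term of $\bar\ell_i$ is bounded by $r^2$, and its $\theta$-gradient by $r$. Lemma~\ref{lem:chain}(i) bounds the rest.

(iii) We have $\bar V=f\circ y+P$, with $P\ge0$ and $\bar V(0)=f(0)$. Apply Lemma~\ref{lem:chain}(ii).

(iv) If $\|X\|\ge3B$, then $\|\nabla P\|\ge2B$. So $\|\bar F\|\ge2B-\sup\|\nabla f\|-r\ge r+1$ for large $B$. Otherwise $y=U^\top X$ and $\bar F=\bar UG(y)+(0,\nabla P)$. For $\|X\|\le B$, the claim is Lemma~\ref{lem:chain}(iv). For $B<\|X\|<3B$, put $\beta=\|X\|-B$, so that $\nabla P=\beta X/\|X\|$. By Lemma~\ref{lem:chain}(iii) and (iv),
\[
\|\bar F\|^2\ge\|G(y)\|^2-2\beta R/B+\beta^2\ge r^2+\tfrac14-R^2/B^2.
\]
This is at least $r^2+1/8$ for large $B$. None of the conditions on $B$ involves $M$ or $U$.
\end{proof}

\subsection*{Step 3: Each stage costs $\lfloor n/2\rfloor$ calls}

\begin{lemma}\label{lem:hide}
Let $\eta>0$ and $N=K\lfloor n/2\rfloor$, and let $M\ge16(2N+1)nB^2/\eta$. Consider any algorithm that makes at most $N$ calls to $(\bar\ell_i,\nabla_\theta\bar\ell_i)$. With probability at least $1-\eta$ over $U$ and the algorithm's randomness, its output satisfies $q_K(y(\hat\theta))\le1/2$.
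\end{lemma}

\begin{proof}
Fix the algorithm's random seed, and pad the run to exactly $N$ calls. Split the calls into $K$ consecutive phases of $\lfloor n/2\rfloor$ calls. If call $k$ lies in phase $j$, let $\cK_k=\cK(j,I)$, where $I$ is the set of units queried in this phase up to and including call $k$. These sets increase with $k$. Put $\cK_0=\emptyset$.

In the \emph{ideal run}, call $k$ is answered using the loss in which the columns of $U$ outside $\cK_k$ are replaced by zero. When call $k$ is chosen in this run, only the columns in $\cK_{k-1}$ have been read. Given everything read so far, the other columns are still independent and uniform.

Let $\theta=(\xi,X)$ be either of the two points in call $k$. The conditional second moment of an unread coordinate of $y(\theta)$ is $1/M$ times the squared norm of the corresponding block of $\pi(X)$. These moments sum to at most $16B^2/M$. By Markov's inequality, some unread coordinate fails to be quiet with probability at most $16nB^2/M$. The same bound holds for the output and the coordinates outside $\cK_N$. So with probability at least $1-\eta$, all unread coordinates are quiet at all $2N+1$ points.

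On this event, Lemma~\ref{lem:quiet} shows that the ideal and true losses agree at each call. Here we also use that the entries of $C$ at quiet coordinates vanish. Quietness is an open condition, so the gradients agree as well. By induction on $k$, the true run equals the ideal run. Lemma~\ref{lem:quiet}, applied to the output, finishes the proof.
\end{proof}

\subsection*{Step 4: Scaling}

Let $c_0=1/(256A)$, and set
\[
g=4\sqrt\delta,\quad\lambda=\frac{Ag}L,\quad r=\frac\rho g,\quad\bar\Delta=\frac{\Delta_0}{g\lambda}=\frac{L\Delta_0}{16A\delta}\ge16,\quad K=1+\Big\lfloor\frac{\bar\Delta}{2\Lambda}\Big\rfloor.
\]
For a large number $S$, let $\mathcal Z=\{S,2S,\dots,nS\}\times\R^d$ and define
\[
z_i(\theta')=(iS,\epsilon\theta'),\qquad\ell\big((iS,\epsilon\theta');\theta\big)=g\lambda\,\bar\ell_i(\theta'/\lambda;\theta/\lambda).
\]
The responses are affine, $\epsilon$-sensitive and independent of $U$. So one IFO call is simulated by one call to the normalized instance.

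We check the other assumptions with Lemma~\ref{lem:inst}. By (i), the loss is bounded below and has smoothness constant $gA/\lambda=L$. For two data points with the same first entry, (i) also gives Assumption~\ref{as:lip} with constant $gr/\epsilon=L_1$, and Assumption~\ref{as:cross} with constant $L/\epsilon$. Data points with different first entries are at distance at least $S$. By (ii), both assumptions hold for them once $S$ is large, and $S$ can be chosen independently of $U$. By (iii), the initial gap is at most $g\lambda(8+\bar\Delta/2)\le\Delta_0$.

Take $\eta=\delta/(2\rho^2+4\delta)\le1/4$ in Lemma~\ref{lem:hide}, and consider an algorithm with at most $N$ calls. By averaging, there is a fixed $U$ for which the conclusion of that lemma holds with probability at least $1-\eta$. On that event, Lemma~\ref{lem:inst}(iv) gives
\[
\|F(\hat\theta)\|^2=g^2\|\bar F(\hat\theta/\lambda)\|^2\ge g^2(r^2+1/8)=\rho^2+2\delta.
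\]
Hence $\E\|F(\hat\theta)\|^2\ge(1-\eta)(\rho^2+2\delta)=\rho^2+3\delta/2$.

It remains to bound $N$. Since $\mu/4\le\nu\le\mu$, we have $\Lambda\le34\max\{1+\log\mu,\sqrt n/\mu\}$. Therefore
\[
N\ge\frac n3\max\Big\{1,\frac{\bar\Delta}{2\Lambda}\Big\}\ge c_1\Big(n+\frac{L\Delta_0}\delta\min\Big\{\mu\sqrt n,\frac n{1+\log\mu}\Big\}\Big)
\]
for a universal constant $c_1>0$. \qed

\end{document}
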